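# Exact rates in the random matrix approximation of spectra of non-negative definite integral operators

Claude

*Autonomous unpublished manuscript*

Let $H$ be a Hilbert–Schmidt operator on $L_2(P)$ with a symmetric kernel $h$, and let $H_n$ be the matrix with zero diagonal and off-diagonal entries $n^{-1}h(X_i,X_j)$, where the $X_i$ are independent with law $P$. Suppose that $H$ is non-negative definite and $0<\gamma<1/2$. It is proved that the uniform distance between the ordered spectra of $H_n$ and $H$ is $o(n^{-\gamma})$ a.s. if and only if $\mathbb E|h|^{2/(1-\gamma)}<\infty$ and a regularized diagonal of $h$ satisfies an explicit tail condition. These conditions remain sufficient for indefinite kernels. At the endpoint $\gamma=1/2$, a central limit theorem for the whole spectrum is obtained under a fourth moment condition on the kernel of $|H|$ and a condition on the regularized diagonal. The operator need not be of trace class. For the Green function $(I-\Delta)^{-\alpha}$, $\alpha>d/4$, of a closed $d$-dimensional manifold, this limit theorem holds exactly when $\alpha>3d/8$.

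*Keywords:* eigenvalues; Green functions; integral operators; Marcinkiewicz–Zygmund law; random matrices

## 1. Introduction

Let $X,Y,X_1,X_2,\dots$ be independent random variables with law $P$ on a space $(S,\mathscr S)$. Let $h\in L_2(P^2)$ be a symmetric kernel and $H$ its integral operator, with non-zero eigenvalues $\lambda_r$ and orthonormal eigenfunctions $\phi_r$. Set
$$H_n=n^{-1}\big((1-\delta_{ij})h(X_i,X_j)\big)_{i,j\le n}.$$
For a compact symmetric operator $T$, let $\lambda^{\uparrow\downarrow}(T)\in c_0(\mathbb Z)$ list its positive eigenvalues in decreasing order and its negative eigenvalues in increasing order, each list being completed with zeros if it is finite. We study
$$\Delta_n=\|\lambda^{\uparrow\downarrow}(H_n)-\lambda^{\uparrow\downarrow}(H)\|_{c_0}.$$

Koltchinskii and Giné (2000) proved that the ordered spectra converge a.s. in $\ell_2$, so that $\Delta_n\to0$. Latała (1998) showed that square integrability of $h$ is necessary even for a.s. boundedness of $\|H_n\|$. The law of large numbers thus has an exact hypothesis. For rates of convergence, Koltchinskii and Giné gave only sufficient conditions, and the hypotheses of their central limit theorem in $c_0(\mathbb Z)$ force $H$ to be of trace class.

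Here we determine exactly which non-negative definite kernels admit each a.s. rate $n^{-\gamma}$, $0<\gamma<1/2$. The answer involves the regularized diagonal
$$D_\varepsilon(x)=\sum_r\min\big(|\lambda_r|,\lambda_r^2/\varepsilon\big)\,\phi_r^2(x),\qquad \varepsilon>0, \tag{1.1}$$
which is finite a.e. for every square-integrable kernel. We show that $n^\gamma\Delta_n\to0$ a.s. if and only if
$$\mathbb E|h(X,Y)|^p<\infty,\qquad p=\frac2{1-\gamma}, \tag{1.2}$$
and
$$\sum_{n=1}^\infty\Pr\{D_{n^{-\gamma}}(X)>n^{1-\gamma}\}<\infty. \tag{1.3}$$
If either condition fails, the smallest eigenvalue of $H_n$ already makes $\limsup n^\gamma\Delta_n$ infinite a.s. This lower bound holds for each individual kernel. At $\gamma=1/2$ we prove a central limit theorem under endpoint versions of (1.2) and (1.3). Its converse is only partial: it gives (1.2) and (1.3) for all $\gamma<1/2$. Our upper bounds also cover indefinite kernels, but the converses do not.

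Many upper bounds are known. For non-negative definite kernels with square-integrable diagonal, the rate $n^{-1/2}$ comes from the theory of covariance operators (Dauxois *et al.* 1982; Rosasco *et al.* 2010). Finer bounds under Mercer or eigenfunction hypotheses are given by Braun (2006), De Castro *et al.* (2017) and Stankewitz and Wahl (2026). For matrices with bounded entries, Swartworth and Woodruff (2024), improving on Bhattacharjee *et al.* (2021), obtain $n^{-1/2}$ up to logarithms. Limit laws for selected eigenvalues appear in Aalipur (2026) and Bae and Polonik (2026). We know of no earlier necessary and sufficient condition for a rate.

Section 2 reduces upper bounds to norm estimates. Sufficiency of (1.2) and (1.3) is proved in Section 3, and necessity in Section 4. Section 5 contains the central limit theorem. It rests on a version of Rudelson's (1999) inequality in which a fourth moment replaces the logarithm of the dimension. Section 6 treats Green functions and gives two examples that delimit the hypotheses.

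## 2. Notation and a perturbation lemma

We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, and $h_x=h(x,\cdot)$. After discarding a null set, $h_x=\sum_r\lambda_r\phi_r(x)\phi_r$ in $L_2(P)$ for all $x$. For another symmetric kernel $k$, the symbols $K$ and $K_n$ have the same meaning as $H$ and $H_n$. Operator norms are denoted by $\|\cdot\|$. The letters $M\ge1$ and $\mu>0$ always range over integer powers of 2. Constants $C$ may change from line to line.

**Lemma 2.1.** *Let $0<\gamma\le1/2$. If, for some $c,C>0$,*
$$\sum_M M\Pr\{D_{cM^{-\gamma}}(X)>CM^{1-\gamma}\}<\infty, \tag{2.1}$$
*then there are a constant $C'$ and an integrable function $N\ge1$ such that, a.e.,*
$$D_\varepsilon\le C'\big(N^{1-\gamma}+N^{1-2\gamma}/\varepsilon\big)\quad\text{for all }\varepsilon>0. \tag{2.2}$$
*For $\gamma<1/2$, conditions (1.3), (2.1) and (2.2) are equivalent, and one can take $C'=1$.*

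**Proof.** Let $N(x)$ be the first $M$ with $D_{cM^{-\gamma}}(x)\le CM^{1-\gamma}$. It is integrable by (2.1). Since $D_\varepsilon$ decreases and $\varepsilon D_\varepsilon$ increases with $\varepsilon$, (2.2) follows.

For $\gamma<1/2$, we can absorb $C'$ in $N$. Then $D_{n^{-\gamma}}>n^{1-\gamma}$ forces $N>c'n$ for some $c'>0$, which gives (1.3). Finally, (1.3) implies (2.1) with $c=1$ and $C=2$, by monotonicity. □

Fix $\varepsilon>0$ and define
$$h^\varepsilon=h-\sum_{|\lambda_r|>\varepsilon}\lambda_r\phi_r\otimes\phi_r,\qquad a_\mu(x)=\big(\min(|\lambda_r|,\mu)^{1/2}\phi_r(x)\big)_{|\lambda_r|>\varepsilon}.$$
Let $b_\mu$ be given by the same formula as $a_\mu$, with $r$ ranging over $J_\mu=\{r:\mu/2\le|\lambda_r|\le4\mu\}$. The next lemma is deterministic. It weights the perturbation according to the part of the spectrum under study, as in relative perturbation theory (see Jirak and Wahl 2020).

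**Lemma 2.2.** *Let $\theta\ge\varepsilon$, and suppose that $\|H_n^\varepsilon\|\le\theta$ and $\max_{i\le n}D_\varepsilon(X_i)\le n\theta$.*

*(i) Suppose that, for $64\theta\le\mu\le\mu_0\le\infty$,*
$$\|(P_n-P)a_\mu\otimes a_\mu\|\le\sqrt{\theta\mu}, \tag{2.3}$$
$$\|(P_n-P)b_\mu\otimes b_\mu\|\le\theta. \tag{2.4}$$
*Then each coordinate of $\lambda^{\uparrow\downarrow}(H)$ of modulus at most $\mu_0-128\theta$ is within $202\theta$ of the corresponding coordinate of $\lambda^{\uparrow\downarrow}(H_n)$.*

*(ii) Let $\lambda\neq0$ be an eigenvalue of $H$, let $J=\{r:\lambda_r=\lambda\}$, and suppose that (2.3) holds for the $\mu$ with $\mu\le|\lambda|<2\mu$. If $\theta$ is small enough, then the coordinates of $\lambda^{\uparrow\downarrow}(H_n)$ in the positions occupied by $\lambda$ are within $C_\lambda\theta$ of the ordered eigenvalues of $\lambda(P_n\phi_r\phi_{r'})_{r,r'\in J}$. The constant and the threshold for $\theta$ depend only on $\lambda$ and $H$.*

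**Proof.** Let $\Lambda=\operatorname{diag}(\lambda_r)$ and $\Phi=(n^{-1/2}\phi_r(X_i))_{i,r}$, with $|\lambda_r|>\varepsilon$. Then $\|H_n-\Phi\Lambda\Phi^T\|\le2\theta$. By Weyl's inequality it suffices to study $\Phi\Lambda\Phi^T$, and by symmetry only its positive eigenvalues.

Let $\mathcal N(s)$ be the number of its eigenvalues above $s>0$, and let $n_+$ count positive eigenvalues. The two Schur complements of
$$\begin{pmatrix}-sI&\Phi\\ \Phi^T&-\Lambda^{-1}\end{pmatrix}$$
give
$$\mathcal N(s)+n_+(-\Lambda)=n_+(\Phi^T\Phi-s\Lambda^{-1})=n_+(E+Q). \tag{2.5}$$
The last equality is a diagonal congruence, with $E=(P_n-P)a_\mu\otimes a_\mu$ and $Q$ diagonal with entries
$$Q_r=\min(|\lambda_r|,\mu)(1-s/\lambda_r).$$
Note that $Q_r>0$ exactly when $\lambda_r<0$ or $\lambda_r>s$.

For (i), let $\mu\le s\le2\mu$ and $\mu\ge64\theta$. Then $|Q_r|\ge|\lambda_r-s|/4$ on $J_\mu$, and $|Q_r|\ge\mu/2$ elsewhere. For vectors $x$ supported on $J_\mu$ and $y$ supported off it,
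$$|\langle E(x+y),x+y\rangle|\le\theta|x|^2+\sqrt{\theta\mu}\,(2|x||y|+|y|^2)\le9\theta|x|^2+\tfrac\mu4|y|^2.$$
Thus $E+Q$ lies between two diagonal matrices whose entries have the signs of the $Q_r$, except possibly when $|\lambda_r-s|\le36\theta$. By (2.5),
$$\#\{\lambda_r>s+36\theta\}\le\mathcal N(s)\le\#\{\lambda_r\ge s-36\theta\}.$$
Given a coordinate $\lambda\ge0$, apply this with $s=\lambda+128\theta$ and, if $\lambda\ge200\theta$, with $s=\lambda-40\theta$. This proves (i).

For (ii), let $\lambda>0$ and keep $s$ in a small fixed neighbourhood of $\lambda$. Off $J$, the $Q_r$ have fixed signs and modulus at least some $g>0$. For small $\theta$, the quadratic form of $E$ with its $J\times J$ block removed is bounded by $(4\theta\mu/g)|x|^2+(g/2)|y|^2$, where $x,y$ are now the components on and off $J$. The $J\times J$ block of $E+Q$ is $(\mu/\lambda)(B-sI)$, with $B=\lambda(P_n\phi_r\phi_{r'})_{r,r'\in J}$.

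Hence $\mathcal N(s)-\#\{\lambda_r>\lambda\}$ lies between the numbers of eigenvalues of $B$ above $s\pm4\lambda\theta/g$. These eigenvalues are within $2\sqrt{\theta\mu}$ of $\lambda$, and (ii) follows. □

Both upper bounds use the same truncation. Suppose that $U,V$ are positive functions with $D_\tau\le U+V/\tau$ for all $\tau>0$. Given $n$ and $\varepsilon$, put
$$t=n\varepsilon,\qquad A=\{U+V/\varepsilon\le t\},\qquad \omega=t^{-1}(U+V/\varepsilon)1_A.$$
Then
$$\|P\,a_\mu\otimes a_\mu\|\le\mu,\qquad \|P\,b_\mu\otimes b_\mu\|\le\mu,\qquad |a_\mu|^21_A\le t\omega. \tag{2.6}$$
For $\mu>2\varepsilon$, multiplying $a_\mu$ or $b_\mu$ by $1_A$ changes the corresponding mean in (2.6) by at most $P(D_\varepsilon1_{A^c})$ in norm.

Let $b'_\mu=b_\mu1_{\{\mu U\ge V\}}$ and $b''_\mu=b_\mu-b'_\mu$. Each $r$ belongs to at most four sets $J_\mu$, and $|b_\mu|^2\le D_{\mu/2}$. Therefore
$$\sum_\mu|b'_\mu|^2\le4D_{V/(2U)}\le12U,\qquad |b''_\mu|^2\le3V/\mu. \tag{2.7}$$

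Finally, let $k=h^\varepsilon1_{A\times A}1_{\{|h^\varepsilon|\le2t\}}$. Since $\|h_x^\varepsilon\|_2^2\le\varepsilon D_\varepsilon(x)$,
$$|k|\le2t,\qquad \|k_x\|_2^2\le t\varepsilon\,\omega(x)\le t\varepsilon,\qquad \|K\|\le2\varepsilon. \tag{2.8}$$
For the last bound, the part of $h^\varepsilon1_{A\times A}$ that was removed has rows of $L_1$ norm at most $\varepsilon/2$, so Schur's test applies.

## 3. Almost sure rates I: sufficiency

**Theorem 3.1.** *Let $h\in L_2(P^2)$ be symmetric and let $0<\gamma<1/2$. Consider the statements:*

*(a) conditions (1.2) and (1.3) hold;*

*(b) $n^\gamma\Delta_n\to0$ a.s.;*

*(c) $\liminf n^\gamma\lambda_{\min}(H_n)>-\infty$ with positive probability.*

*Then (a) implies (b). If $H$ is non-negative definite, all three are equivalent.*

For non-negative definite $H$, (b) obviously implies (c). We prove that (a) implies (b) after two lemmas.

**Lemma 3.2.** *Let $a$ be a bounded measurable map from $S$ into a separable Hilbert space, with $\|P\,a\otimes a\|\le\sigma$. Put $\xi=|a|^2/(n\sigma)$. For integers $q\ge1$ and all $s>0$,*
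$$\Pr\Big\{\max_{j\le n}\tfrac jn\|(P_j-P)a\otimes a\|>s\Big\}\le C_q(\sigma/s)^{2q}\,nP(\xi^{q+1}+\xi^{2q}).$$

**Proof.** For independent centred self-adjoint $Z_i$, the non-commutative Rosenthal inequality (Junge and Xu 2003) states that
$$\mathbb E\operatorname{tr}\Big(\sum Z_i\Big)^{2q}\le C_q\Big[\operatorname{tr}\Big(\sum\mathbb EZ_i^2\Big)^q+\sum\mathbb E\operatorname{tr}Z_i^{2q}\Big].$$
Take $Z_i=n^{-1}(a(X_i)\otimes a(X_i)-P\,a\otimes a)$. The last sum is at most $C_q\sigma^{2q}nP\xi^{2q}$. Also $\sum\mathbb EZ_i^2\preceq\sigma P(\xi\,a\otimes a)$. For a unit vector $f$, Hölder's inequality gives
$$\big(P\,\xi\langle a,f\rangle^2\big)^q\le\sigma^{q-1}P\,\xi^q\langle a,f\rangle^2.$$
Summing over an eigenbasis of $P(\xi\,a\otimes a)$ bounds the first trace by $\sigma^{2q}nP\xi^{q+1}$. Now apply Doob's inequality. □

The next proof samples columns and then rows, a method familiar from work on random submatrices (Rudelson and Vershynin 2007).

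**Lemma 3.3.** *There is an absolute constant $C$ such that (2.8) implies*
$$\Pr\{\|K_n\|>C\varepsilon\}\le C_q\big(nP\omega^{q+1}+n^2\mathbb E|k/t|^{2q+2}\big).$$

**Proof.** Let $(Y_j)$ be an independent copy of $(X_j)$. For Banach space valued functions $f_{ij}$, de la Peña and Montgomery-Smith (1995) prove that
$$\Pr\Big\{\Big\|\sum_{i\ne j}f_{ij}(X_i,X_j)\Big\|>s\Big\}\le C\Pr\Big\{C\Big\|\sum_{i\ne j}f_{ij}(X_i,Y_j)\Big\|>s\Big\}.$$
Restoring the diagonal costs at most $2\varepsilon$, so it suffices to bound the norm of $B=n^{-1}(k(X_i,Y_j))_{i,j\le n}$. Given the $Y_j$, set
$$a(x)=n^{-1/2}(k(x,Y_j))_{j\le n},\qquad \omega'(x)=\frac{|a(x)|^2}{n\varepsilon^2}=\sum_j\frac{k^2(x,Y_j)}{t^2}.$$
Then
$$\|B\|^2=\|P_n\,a\otimes a\|,\qquad \|P\,a\otimes a\|=\Big\|\frac1n\sum_jk_{Y_j}\otimes k_{Y_j}\Big\|. \tag{3.1}$$

Apply Lemma 3.2 to $y\mapsto k_y$, with $\sigma=s=4\varepsilon^2$. The second norm in (3.1) is then at most $8\varepsilon^2$, except with probability $C_qnP\omega^{q+1}$. When this bound holds, the same lemma gives $\|B\|^2\le16\varepsilon^2$, except with conditional probability $C_qnP(\omega'^{\,q+1}+\omega'^{\,2q})$.

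Rosenthal's inequality for non-negative variables yields $\mathbb E\,\omega'(X)^j\le C_j(P\omega^j+n\mathbb E|k/t|^{2j})$. Since $\omega\le1$ and $|k|\le2t$, the result follows. □

**Proof that (a) implies (b).** Take $U=N^{1-\gamma}$ and $V=N^{1-2\gamma}$ from Lemma 2.1. Fix $0<\delta<1$, let $n$ run through the powers of 2, and put $\varepsilon=\delta n^{-\gamma}$. Then $A=\{N\le cn\}$ for some $c=c(\delta,\gamma)\in(0,1)$, and $\omega\le C_\delta(N/n)^{1-2\gamma}1_A$.

Choose $q\ge1$ with $(q+1)(1-2\gamma)>1$. Because $N$ is integrable, $t^p\asymp n^2$ and $2q+2>p$, each of
$$nP(A^c),\qquad nP\omega^{q+1},\qquad nP\big((N/n)^{2-2\gamma}1_A\big),\qquad n^2\mathbb E\min(1,|h|/t)^{2q+2} \tag{3.2}$$
is summable over these $n$. Off $A$ we have $D_\varepsilon\le C_\delta\varepsilon N$, so $P(D_\varepsilon1_{A^c})=o(\varepsilon)$.

For $\mu\ge64\varepsilon$, apply Lemma 3.2 with $\sigma=\mu$ twice: to $a_\mu1_A$ with $s=\sqrt{\varepsilon\mu}$, and to $b_\mu''1_A$ with $s=\varepsilon$. By (2.6) and (2.7), $\xi\le(\varepsilon/\mu)\omega$ in the first case and $\xi\le3(\varepsilon/\mu)^2\omega$ in the second. Both exceptional probabilities are at most $C(\varepsilon/\mu)nP\omega^{q+1}$, which can be summed over $\mu$.

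For $b_\mu'1_A$, use Doob's inequality in the Hilbert–Schmidt norm, with threshold $\varepsilon$. By (2.7), the exceptional probabilities add up to at most
$$\frac{144\,P(U^21_A)}{n\varepsilon^2}=144\,\delta^{-2}\,nP\big((N/n)^{2-2\gamma}1_A\big).$$

On $A\times A$, the Cauchy–Schwarz inequality gives $|h-h^\varepsilon|\le t\sqrt{\omega(x)\omega(y)}$. Hence $H_n^\varepsilon=K_n$, except with probability $nP(A^c)+n^2\Pr\{|h|>t\}$. Moreover,
$$|k|/t\le2\min(1,|h|/t)+\sqrt{\omega(x)\omega(y)}.$$
By Lemma 3.3 and (3.2), the probabilities $\Pr\{\|H^\varepsilon_n\|>C\varepsilon\}$ are summable.

Now use the Borel–Cantelli lemma, noting that $jH_j^\varepsilon$ is a principal submatrix of $nH_n^\varepsilon$ for $j\le n$. Almost surely, for large $n$, Lemma 2.2(i) applies to all sample sizes $n/2<j\le n$, with $\mu_0=\infty$ and $\theta=C\varepsilon$ for an absolute constant $C$. Thus $\limsup j^\gamma\Delta_j\le202C\delta$ a.s., and $\delta$ is arbitrary. □

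## 4. Almost sure rates II: necessity

In this section $H$ is non-negative definite, $0<\gamma\le1/2$ and $p=2/(1-\gamma)$. For a constant $c\ge1$, put
$$t_M=cM^{1-\gamma},\qquad \varepsilon_M=t_M/M,\qquad \pi_M=\Pr\{\lambda_{\min}(2MH_{2M})<-t_M\}.$$

**Proposition 4.1.** *If $\sum_M\pi_M<\infty$, then (1.2) and (2.2) hold.*

A single sample size cannot give this conclusion, because much of $D_\varepsilon(x)$ may come from values of $h_x$ too rare to be observed. We first work with compressions of $H$ for which these values are controlled, and then remove the compression by comparing different sample sizes. The removal of large sections in Step 1 follows the approach to maxima of $U$-statistic type in Cuzick *et al.* (1995) and Latała and Zinn (2000).

**Proof.** *Step 1: large entries.* Call a finite list of points *$M$-good* if the matrix with diagonal $t_M$ and off-diagonal entries given by $h$ is non-negative definite. Sublists of good lists are good. Call $x$ *$M$-light* if $(x,X_1,\dots,X_M)$ is $M$-good with probability at least $9/10$.

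Let $\beta_M$ be the probability that $X$ is not $M$-light. Conditioning on $X_{M+1},\dots,X_{2M}$ gives $1-(1-\beta_M)^M\le10\pi_M$. Hence $\sum M\beta_M<\infty$. It follows that
$$N_0(x)=\min\{M: x\text{ is }M'\text{-light for all }M'\ge M\}$$
is integrable.

Let $F_M$ be the set of pairs of $M$-light points with $|h(x,y)|>t_M$. No good list contains such a pair, so every section of $F_M$ has probability at most $1/M$. The number $Z$ of pairs $i\le M<j\le2M$ with $(X_i,X_j)\in F_M$ therefore satisfies $\mathbb EZ^2\le(\mathbb EZ)^2+3\mathbb EZ$. Thus $\pi_M\ge\mathbb EZ/(\mathbb EZ+3)$, and $\sum M^2P^2(F_M)<\infty$. Since $t_M^p\asymp M^2$, the function
$$W(x)=\int|h(x,y)|^p\,1\{|h(x,y)|>t_{N_0(x)\vee N_0(y)}\}\,dP(y)$$
is integrable.

Let $N$ be the least power of 2 with $N\ge N_0\vee W$, and put $S_M=\{N\le M\}$. Every $x\in S_M$ is $M$-light and satisfies
$$\int_{S_M}h_x^2\,1\{|h_x|>t_M\}\,dP\le t_M^{2-p}M\le t_M\varepsilon_M. \tag{4.1}$$

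*Step 2: an inequality for the compression.* Fix $M$, and write $t=t_M$, $\varepsilon=\varepsilon_M$ and $\mathcal E(f)=\langle Hf,f\rangle+\varepsilon\|f\|_2^2$. We claim that, for $f\in L_2$ vanishing off $S_M$,
$$\sup_{S_M}|Hf|\le22\sqrt{t\,\mathcal E(f)}. \tag{4.2}$$
Normalize so that $t\mathcal E(f)=1$. Then $t^2\|f\|_2^2\le M$. On $S_M^2$, write $h=h'+h''$ with $h'=h1\{|h|\le t\}$. By (4.1), the Cauchy–Schwarz inequality and Schur's test,
$$\int|h''_xf|\,dP\le1\quad(x\in S_M),\qquad t\iint|h''(x,y)f(x)f(y)|\,dP\,dP\le1. \tag{4.3}$$
In particular, $\Theta=\sup_{S_M}|Hf|$ is finite. For $x\in S_M$, consider
$$L=\frac1M\sum_{j\le M}h(x,X_j)f(X_j),$$
$$R=\frac1{M^2}\sum_{i\ne j\le M}h(X_i,X_j)f(X_i)f(X_j)+\frac t{M^2}\sum_{j\le M}f^2(X_j).$$
If $(x,X_1,\dots,X_M)$ is good, then $L^2\le tR$.

Using a variance bound for $h'$ and (4.3) for $h''$, we get $\mathbb E|L-Hf(x)|\le3$. The diagonal term and $h''$ each contribute at most 1 to $t\mathbb E|R|$. The part of $tR$ coming from $h'$ has mean of modulus at most 2. By the variance formula for $U$-statistics, its variance is at most
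$$\frac{4t^2}{M}(\Theta+1)^2\|f\|_2^2+\frac{2t^4}{M^2}\|f\|_2^4\le4(\Theta+1)^2+2.$$
Hence $t\mathbb E|R|\le2\Theta+8$.

By Markov's inequality, with positive probability the list is good, $|L-Hf(x)|\le9$ and $tR\le6\Theta+24$. Consequently $\Theta\le9+\sqrt{6\Theta+24}$, which proves (4.2).

*Step 3: two decompositions.* Let $\mathcal H$ be the range of $H^{1/2}$, with norm $|u|_{\mathcal H}^2=\sum\langle u,\phi_r\rangle^2/\lambda_r$. Let $T$ be the compression of $H$ to $L_2(S_M)$.

For $x\in S_M$, take $f=(T+\varepsilon)^{-1}(h_x1_{S_M})$. Then $\mathcal E(f)=Hf(x)$, so $\mathcal E(f)\le Ct$ by (4.2). With $u=Hf$ and $v=\varepsilon f$,
$$h_x=u+v\ \text{ on }S_M,\qquad |u|_{\mathcal H}^2\le Ct_M,\qquad \|v\|_2^2\le Ct_M\varepsilon_M. \tag{4.4}$$
For any $u\in\mathcal H$, take instead $f=(T+\varepsilon)^{-1}(u1_{S_M})$. Then $\mathcal E(f)=\langle u,f\rangle\le|u|_{\mathcal H}\,\mathcal E(f)^{1/2}$. With $u'=Hf$ and $u''=\varepsilon f$,
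$$u=u'+u''\ \text{ on }S_M,\qquad \sup_{S_M}|u'|^2\le Ct_M|u|_{\mathcal H}^2,\qquad \|u''\|_2^2\le\varepsilon_M|u|_{\mathcal H}^2. \tag{4.5}$$
Apply (4.5) at scale $M'$ on each set $\{N=M'\}$ with $M'>M$. Since $M'P(N=M')\le PN$ and $\varepsilon_{M'}$ decreases geometrically,
$$\int_{S_M^c}u^2\,dP\le C\varepsilon_M|u|_{\mathcal H}^2. \tag{4.6}$$

*Step 4: removing the compression.* We have $D_\varepsilon(x)=\sum\langle h_x,\phi_r\rangle^2/\max(\lambda_r,\varepsilon)$. Thus $D_\varepsilon(x)\le2|u|_{\mathcal H}^2+2\|h_x-u\|_2^2/\varepsilon$ for every $u\in\mathcal H$. By (4.4) and (4.6),
$$D_{\varepsilon_M}(x)\le Ct_M+\frac C{\varepsilon_M}\int_{S_M^c}h^2(x,y)\,dP(y),\qquad x\in S_M. \tag{4.7}$$

We estimate the integral using the symmetry of $h$. For $y\notin S_M$, apply (4.4) to $h_y$ at scale $N(y)$, and then apply (4.5) to its first component at scale $M$. This gives
$$\int_{S_M}\big(|h(x,y)|-C\sqrt{t_Mt_{N(y)}}\big)_+^2\,dP(x)\le C\varepsilon_Mt_{N(y)}.$$
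Now $P(t_N1_{S_M^c})=\varepsilon_Ms_M$, where the numbers $s_M=P\big(N(M/N)^\gamma1_{\{N>M\}}\big)$ are summable. Integrating in $y$, we see that the integral in (4.7) is at most $Ct_M\varepsilon_M+Z_M(x)$, for a non-negative function $Z_M$ with $PZ_M\le C\varepsilon_M^2s_M$. By Markov's inequality,
$$M\Pr\{D_{\varepsilon_M}(X)>Ct_M\}\le MP(N>M)+Cs_M. \tag{4.8}$$
The right-hand side is summable, so Lemma 2.1 gives (2.2).

*Step 5: the moment condition.* We first show that $\mathcal H$ embeds in $L_p$, by the frequency splitting commonly used for Sobolev inequalities. Let $u=\sum c_r\lambda_r^{1/2}\phi_r$ with $\sum c_r^2\le1$. The terms with $\lambda_r>\varepsilon_M$ contribute at most $D_{\varepsilon_M}^{1/2}$ pointwise. Hence
$$M\Pr\{|u(X)|>C'\sqrt{t_M}\}\le M\Pr\{D_{\varepsilon_M}(X)>Ct_M\}+\sum_{\lambda_r\le\varepsilon_M}c_r^2\,\lambda_r/\varepsilon_M.$$
The sum over $M$ is bounded independently of $u$. As $t_M^{p/2}\asymp M$, we obtain $\|u\|_p\le C|u|_{\mathcal H}$.

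By (2.2), there is an integrable function $N'\ge N_0$, with values in the powers of 2, such that $D_{\varepsilon_M}(x)\le Ct_M$ for $M=N'(x)$. Splitting the expansion of $h_x$ at this $\varepsilon_M$ gives $h_x=u+v$ on all of $S$, with the bounds in (4.4). Therefore
$$P\min(|h_x|,t_M)^p\le C\big(\|u\|_p^p+t_M^{p-2}\|v\|_2^2\big)\le CN'(x).$$
By symmetry, $\mathbb E|h|^p\le PW+C\,PN'<\infty$. □

**Proof that (c) implies (a).** For some $c'$, there is positive probability that $\lambda_{\min}(nH_n)\ge-c'n^{1-\gamma}$ for all $n$. On this event, with $c=\max(1,4c')$, all the lists $(X_{2M+1},\dots,X_{4M})$ are $M$-good. These lists are independent, so $\sum\pi_M<\infty$ by the Borel–Cantelli lemma. Proposition 4.1 and Lemma 2.1 complete the proof of Theorem 3.1. □

Passing to convergence in probability does not improve the critical exponent.

**Corollary 4.2.** *If $H$ is non-negative definite, $0<\gamma\le1/2$, and $n^\gamma\lambda_{\min}(H_n)$ is stochastically bounded, then (1.2) and (1.3) hold with any $\gamma'\in(0,\gamma)$ in place of $\gamma$.*

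**Proof.** Choose $c'$ so that $\lambda_{\min}(nH_n)\ge-c'n^{1-\gamma}$ with probability at least $1/2$ for each $n$. Define $\kappa>0$ by $(1+\kappa)(1-\gamma)=1-\gamma'$, and split a sample into $j=\lceil M^\kappa\rceil$ lists of length $2M$. With $\pi_M$ defined from $\gamma'$ and $c=\max(1,4c')$, we get $(1-\pi_M)^j\ge1/2$. Hence $\pi_M\le M^{-\kappa}$, and Proposition 4.1 applies. □

## 5. Asymptotic normality in $c_0(\mathbb Z)$

Let $G_P$ be the centred Gaussian process on $L_2(P)$ with covariance $Pfg-Pf\,Pg$. When the $\phi_r$ are in $L_4$, define a random sequence $\Gamma$ as follows. In the positions of $\lambda^{\uparrow\downarrow}(H)$ occupied by $\lambda\ne0$, place the ordered eigenvalues of
$$\lambda\,\big(G_P(\phi_r\phi_{r'})\big)_{\lambda_r=\lambda_{r'}=\lambda},$$
and put zeros elsewhere. This is the limit found by Koltchinskii and Giné. Let $h_{\rm abs}=\sum|\lambda_r|\phi_r\otimes\phi_r$ be the kernel of $|H|$.

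**Theorem 5.1.** *Let $h$ be symmetric and square integrable, with $h_{\rm abs}\in L_4(P^2)$. If*
$$\sup_{\varepsilon>0}\,(D_\varepsilon-v/\varepsilon)\in L_2(P) \tag{5.1}$$
*for some $v>0$, then $\sqrt n\,\Delta_n$ is stochastically bounded. If (5.1) holds for every $v>0$, then*
$$\sqrt n\big(\lambda^{\uparrow\downarrow}(H_n)-\lambda^{\uparrow\downarrow}(H)\big)\to\Gamma\quad\text{in law in }c_0(\mathbb Z). \tag{5.2}$$

The hypotheses of Theorem 6.2 of Koltchinskii and Giné (2000) imply $\sum|\lambda_r|\phi_r^2\in L_2$, and this alone implies all the hypotheses above.

For non-negative definite $H$, Section 4 supplies two partial converses. Stochastic boundedness of $\sqrt n\,\Delta_n$ forces $h\in L_p$ for every $p<4$. Almost sure boundedness of $\sqrt n\,\lambda_{\min}(H_n)$ forces $h\in L_4$ and (5.1) for some $v$.

Lemma 3.2 no longer suffices, because $nP\omega^{q+1}$ can now be of order $n$ for every $q$. Its replacement resembles Latała's (2005) bound for matrices with independent entries. We locate eigenvalues through the second moment of a characteristic polynomial, an idea used for such matrices by Bordenave *et al.* (2022). The expectation of the polynomial is computed as in Marcus *et al.* (2015).

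**Lemma 5.2.** *Let $a$ be a measurable map into a separable real Hilbert space, with $\|P\,a\otimes a\|\le\sigma$ and $|a|^2\le n\kappa$, where $0<\kappa\le\sigma$. There is an absolute constant $C$ such that, for $s\ge C\sqrt{\sigma\kappa}$,*
$$\Pr\{\|(P_n-P)a\otimes a\|>s\}\le C\,\frac{\mathbb E\langle a(X),a(Y)\rangle^4}{n^2s^4}.$$

**Proof.** By projection and bounded convergence, we may assume that the dimension is finite. Let $\Pi$ be a Poisson process of points $y=(x,e)\in S\times\{-1,1\}$, whose intensity $\nu$ is $nP$ times the uniform law. Put $b(y)=a(x)/\sqrt n$ and $Z=\sum_\Pi e\,bb^T$.

For unit vectors $f$, the variance of $P_n\langle a,f\rangle^2$ is at most $\sigma\kappa$. Symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.7) therefore bounds the required probability by four times the probability that the sum with $n$ random signs has norm above $s/4$. The process $\Pi$ has at least $n$ points with probability at least $1/2$, and its additional terms are symmetric. So it suffices to bound $\Pr\{\|Z\|>s/4\}$.

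Let $c_0$ be a small absolute constant, and let $z\in\mathbb C$ satisfy $|z|^2\sigma\kappa\le c_0$. We seek a complex symmetric matrix $G$ and a function $m$ such that
$$m=\frac1{1-ze\,b^TGb},\qquad G=\Big(I-z\int e\,m\,bb^T\,d\nu\Big)^{-1}. \tag{5.3}$$
With $g=b^TGb$, the average of $em$ over $e$ is $zg/(1-z^2g^2)$. Also $\|\int f\,bb^Td\nu\|\le\sigma\|f\|_\infty$ for complex $f$. It follows that (5.3) defines a map of the ball $\|G\|\le2$ into itself, with Lipschitz constant $O(c_0)$. For small $c_0$ it has a fixed point, analytic in $z$, with $|m|\le2$. Set
$$F(z)=\det(I-zZ)\prod_{y\in\Pi}m(y).$$

The determinant is affine in each rank-one summand. Expanding in these summands, taking Poisson expectations and using Taylor's formula gives, for every matrix $B$,
$$\mathbb E\Big[\det(B-zZ)\prod_\Pi m\Big]=\exp\Big(\int(m-1)\,d\nu\Big)\det\Big(B-z\int e\,m\,bb^Td\nu\Big).$$
In particular, $\mathbb EF\ne0$. The same identity shows that adding deterministic points $y_1,\dots,y_j$ to $\Pi$ multiplies $\mathbb EF$ by $\det T$, where
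$$T_{il}=m(y_i)\big(\delta_{il}-ze_i\,b(y_i)^TG\,b(y_l)\big).$$
By inclusion–exclusion, the iterated difference $\nabla_{y_1}\cdots\nabla_{y_j}F$ has mean $\mathbb EF\cdot\det(T-I)$. Here $\nabla_yF$ is the change in $F$ when $y$ is added. The purpose of (5.3) is that $T-I$ has zero diagonal.

For a square-integrable Poisson functional, Last and Penrose (2011, Theorem 1.1) prove
$$\mathbb E|F-\mathbb EF|^2=\sum_{j\ge1}\frac1{j!}\int|\mathbb E\nabla_{y_1}\cdots\nabla_{y_j}F|^2\,d\nu^j.$$
Put $w(y,y')=4|z|^2|b(y)^TGb(y')|^2$. By Hadamard's inequality,
$$\mathbb E\Big|\frac F{\mathbb EF}-1\Big|^2\le\sum_{j\ge2}\frac1{j!}\sum_\varphi\int\prod_{i\le j}w(y_i,y_{\varphi(i)})\,d\nu^j, \tag{5.4}$$
where $\varphi$ ranges over the maps of $\{1,\dots,j\}$ into itself without fixed points.

The kernel $w$ is symmetric, and its row integrals are at most $\rho=16c_0$. Let $\mathcal M$ be the second moment matrix of the tensor $a(X)^{\otimes2}$. Then
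$$\mathbb E|a(X)^TGa(Y)|^4=\operatorname{tr}\big(G^{\otimes2}\mathcal M(G^{\otimes2})^*\mathcal M\big)\le\|G\|^4\|\mathcal M\|_{\rm HS}^2=\|G\|^4\,\mathbb E\langle a(X),a(Y)\rangle^4.$$
Now take $|z|=8/s$, which is allowed if $C$ is large. We obtain
$$\|w\|_{L_2(\nu^2)}^2\le\beta^2:=2^{20}\,n^{-2}s^{-4}\,\mathbb E\langle a(X),a(Y)\rangle^4.$$
If $\beta>\rho$, the lemma is trivial, so suppose $\beta\le\rho$.

The graph of $\varphi$ consists of cycles with trees attached. Integrating out the tree vertices one leaf at a time gives a factor of at most $\rho$ for each. A cycle of length $l\ge2$ gives the trace of the $l$th power of the operator with kernel $w$, which is at most $\beta^2\rho^{l-2}$. Thus (5.4) is at most
$$\beta^2\sum_{j\ge2}j^j\rho^{j-2}/j!\le C\beta^2.$$

If $\|Z\|>s/4$, the analytic function $F/\mathbb EF$ has a zero in $|z|<4/s$. By subharmonicity, the mean of $|F/\mathbb EF-1|^2$ over the circle $|z|=8/s$ is then at least $1/3$. Markov's inequality finishes the proof. □

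Write $k\circ k$ for the kernel of $K^2$.

**Lemma 5.3.** *Under (2.8), for an absolute constant $C$,*
$$\Pr\{\|K_n\|>C\varepsilon\}\le\frac C{n^2\varepsilon^4}\big(\|k\|_4^4+\varepsilon^{-4}\|k\circ k\|_4^4\big).$$

**Proof.** We use the decoupling and the notation of Lemma 3.3. Apply Lemma 5.2 to $y\mapsto k_y$. It bounds the second norm in (3.1) by $C\varepsilon^2$, except with probability $C\|k\circ k\|_4^4/(n^2\varepsilon^8)$. By Chebyshev's inequality,
$$\Pr\{\max_{i\le n}\omega'(X_i)>2\}\le n^2t^{-4}\|k\|_4^4=\|k\|_4^4/(n^2\varepsilon^4).$$

It remains to apply Lemma 5.2, conditionally on the $Y_j$, to $a1_{\{\omega'\le2\}}$, with $\sigma,\kappa,s$ of order $\varepsilon^2$. The product $\langle a(x),a(x')\rangle$ is the average of the independent variables $k(x,Y_j)k(x',Y_j)$. Expanding its fourth moment gives
$$\mathbb E\langle a(X_1),a(X_2)\rangle^4\le C\Big(\|k\circ k\|_4^4+n^{-2}\|k^2\circ k^2\|_2^2+n^{-3}\int(Pk_y^4)^2\,dP(y)\Big).$$
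The operator with kernel $k^2$ has norm at most $t\varepsilon$, and $Pk_y^4\le4t^3\varepsilon$. So the last two terms are at most $C\varepsilon^4\|k\|_4^4$, as required. □

**Proof of Theorem 5.1.** The eigenfunction equation for $|H|$ gives $\phi_r\in L_4$. For finite sums,
$$\Big\|\sum c_r\,\phi_r\otimes\phi_r\Big\|_4^4=\sum_{r_1,\dots,r_4}c_{r_1}\cdots c_{r_4}\,(P\phi_{r_1}\cdots\phi_{r_4})^2. \tag{5.5}$$
With $c_r=|\lambda_r|$, the full series on the right is at most $\|h_{\rm abs}\|_4^4$. To see this, replace the $\phi_r$ by their conditional expectations on finite $\sigma$-algebras increasing to $\sigma(\phi_r:r\ge1)$, and use Jensen's inequality and Fatou's lemma.

Consequently (5.5) holds, with dominated convergence, whenever $|c_r|\le|\lambda_r|$. We use three consequences:

1. As $\varepsilon\to0$, $\|h^\varepsilon\|_4\to0$ and $\|h^\varepsilon\circ h^\varepsilon\|_4=o(\varepsilon)$.
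2. $\mathbb E\langle a_\mu(X),a_\mu(Y)\rangle^4$ is bounded and tends to 0 with $\mu$, uniformly in $\varepsilon$.
3. $\sum_\mu\mathbb E\langle b_\mu(X),b_\mu(Y)\rangle^4<\infty$.

Let (5.1) hold with $v=\delta^2/2$. Take $V=v$, $U=1+\sup_\tau(D_\tau-v/\tau)$ and $\varepsilon=\delta/\sqrt n$. Then $t\varepsilon=\delta^2$ and $A=\{U\le t/2\}$. Since $U\in L_2$ and $D_\varepsilon\le2U$ off $A$,
$$nP(A^c)\to0,\qquad P(D_\varepsilon1_{A^c})=o(\varepsilon).$$

We first treat $h^\varepsilon$. Since $n^2\Pr\{|h^\varepsilon|>2t\}\le\delta^{-4}\|h^\varepsilon\|_4^4$, we have $H_n^\varepsilon=K_n$ with probability tending to 1. Also
$$\|k-h^\varepsilon\|_2^2\le2\varepsilon P(D_\varepsilon1_{A^c})+t^{-2}\|h^\varepsilon\|_4^4=o(\varepsilon^2).$$
The kernel $k\circ k$ vanishes off $A\times A$. On $A\times A$, its difference from $h^\varepsilon\circ h^\varepsilon$ is bounded by $2t\varepsilon$ and has $L_2$ norm at most $3\varepsilon\|k-h^\varepsilon\|_2$. Thus $\|k\circ k\|_4=o(\varepsilon)$. By Lemma 5.3, $\|H_n^\varepsilon\|\le C\varepsilon$ with probability tending to 1.

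Next, for $\mu\ge64\varepsilon$, apply Lemma 5.2 to $a_\mu1_A$ with $\sigma=\mu$, $\kappa=\varepsilon$ and $s=C\sqrt{\varepsilon\mu}$. The exceptional probabilities add up to at most
$$C\delta^{-4}\sum_{\mu\ge64\varepsilon}(\varepsilon/\mu)^2\,\mathbb E\langle a_\mu(X),a_\mu(Y)\rangle^4,$$
which tends to 0.

For $b_\mu''$, apply Lemma 5.2 with $\sigma=\mu$, $\kappa=2\varepsilon^2/\mu$ and $s=C\varepsilon$. For $b'_\mu$, use Chebyshev's inequality in the Hilbert–Schmidt norm. Take $\theta=C\varepsilon$, with $C$ a large absolute constant. Then the probability that (2.4) fails for some $64\theta\le\mu\le\mu_0$ is at most
$$C\sum_{\mu\le\mu_0}\Big(\delta^{-2}P|b_\mu'|^4+\delta^{-4}\mathbb E\langle b_\mu(X),b_\mu(Y)\rangle^4\Big).$$
By (2.7) and consequence 3, this is the tail of a convergent series that does not depend on $n$.

Let $\zeta_n$ denote the left-hand side of (5.2). Lemma 2.2(i) now shows that, for an absolute constant $C$,
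$$\lim_{R\to\infty}\limsup_{n\to\infty}\Pr\Big\{\sup_{|r|>R}|\zeta_{n,r}|>C\delta\Big\}=0. \tag{5.6}$$
The same bound covers the positions where $\lambda^{\uparrow\downarrow}(H)$ vanishes. By Lemma 2.2(ii), with probability tending to 1, the coordinates belonging to a fixed $\lambda\neq0$ are within $C'_\lambda\delta$ of the ordered eigenvalues of $\lambda\sqrt n\,((P_n-P)\phi_r\phi_{r'})_{\lambda_r=\lambda_{r'}=\lambda}$.

For a single $\delta$, these facts give stochastic boundedness. If $\delta$ can be arbitrarily small, they give finite-dimensional convergence to $\Gamma$ by the multivariate central limit theorem, and (5.6) gives tightness in $c_0(\mathbb Z)$. □

## 6. Examples

### 6.1. Bounded rows and Green functions

Since $D_\varepsilon(x)\le\|h_x\|_2^2/\varepsilon$, condition (1.3) holds for all $0<\gamma<1/2$ when the rows $h_x$ are bounded in $L_2$. Moreover,
$$\varepsilon D_\varepsilon(x)=\sum_r\min(1,\varepsilon/|\lambda_r|)\langle h_x,\phi_r\rangle^2.$$
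If the rows form a relatively compact subset of $L_2$, this tends to 0 uniformly as $\varepsilon\to0$, so (5.1) holds for every $v$. In these cases only the integrability of $h$ matters.

**Corollary 6.1.** *Let $H$ be non-negative definite, with $\sup_x\|h_x\|_2<\infty$. For $2<p<4$,*
$$n^{1-2/p}\Delta_n\to0\ \text{a.s.}\iff\mathbb E|h(X,Y)|^p<\infty.$$
*If $\mathbb Eh^4<\infty$, then $\sqrt n\,\Delta_n$ is stochastically bounded. If in addition the rows are relatively compact in $L_2$, then (5.2) holds.*

**Corollary 6.2.** *Let $P$ be the uniform law on a closed connected $d$-dimensional Riemannian manifold with Laplace–Beltrami operator $\Delta$, and let $H=(I-\Delta)^{-\alpha}$, $\alpha>d/4$. For $0<\gamma<1/2$, we have $n^\gamma\Delta_n\to0$ a.s. if and only if $\gamma<4\alpha/d-1$. The limit theorem (5.2) holds if and only if $\alpha>3d/8$.*

**Proof.** By the Gaussian bounds on the heat kernel (Davies 1989, Chapter 5), $h(x,y)\asymp\operatorname{dist}(x,y)^{2\alpha-d}$ when $2\alpha<d$. Otherwise $h$ has at most a logarithmic singularity. The kernel of $H^2$ is continuous, so the rows form a compact set. Corollary 6.1 now gives every assertion except the failure of (5.2) for $\alpha\le3d/8$.

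In that case, with probability bounded below, two sample points lie within distance $n^{-2/d}$ of each other. The corresponding $2\times2$ submatrix gives
$$\lambda_{\min}(H_n)\le-cn^{1-4\alpha/d}\le-cn^{-1/2}.$$
But $\Gamma$ vanishes in the positions reserved for negative eigenvalues. □

For the ordinary Green function in dimension three, the critical exponent for $\Delta_n$ is therefore $1/3$. The $\ell_2$ estimate (7.38) of Koltchinskii and Giné gives $1/14$. The range $3d/8<\alpha\le d/2$, which includes the ordinary Green function of a surface, gives a central limit theorem for operators of infinite trace.

### 6.2. Moments alone do not determine the rate

If $h\in L_s(P^2)$ is any symmetric kernel and $2<s<\infty$, then $D_\varepsilon\le\|h_x\|_2^2/\varepsilon$ and Theorem 3.1 give
$$\Delta_n=o(n^{-1/2+1/s})\quad\text{a.s.} \tag{6.1}$$

To see that the exponent is sharp, let $\phi_r=we_r$, where $Pw^2=1$ and the $e_r$ are independent random signs, independent of $w$. Take $\lambda_r=r^{-\beta}$, with $1/2<\beta<1$. By Khintchine's inequality, $h\in L_s$ if and only if $w\in L_s$. On the other hand, $D_\varepsilon\asymp w^2\varepsilon^{1-1/\beta}$ for $\varepsilon\le1$. For $0<\gamma<1/2$, Theorem 3.1 therefore reads
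$$n^\gamma\Delta_n\to0\ \text{a.s.}\iff w\in L_{2\beta/(\beta-\gamma)}.$$
Thus (1.3) does not follow from (1.2). Letting $\beta\downarrow1/2$ shows that the exponent in (6.1) cannot be improved, even among non-negative definite kernels.

### 6.3. A bounded kernel without the rate $n^{-1/2}$

In Theorem 5.1, $h_{\rm abs}$ cannot be replaced by $h$. Let $S$ be the disjoint union of $\{1,2,\dots\}$ and $\Omega=\{-1,1\}^{\mathbb N}$. Give $r$ mass $p_r=2^{-r-1}$, and spread the remaining mass $1/2$ uniformly on $\Omega$. Set
$$h(r,e)=h(e,r)=c_re_r,\qquad c_r=(\log(r+2))^{-1/4},$$
and $h=0$ otherwise. This kernel is bounded and has relatively compact rows. Its non-zero eigenvalues are $\pm c_r\sqrt{p_r/2}$.

The squares of the positive eigenvalues of $H_n$ are the non-zero eigenvalues of the matrix
$$\Big(c_rc_{r'}\sqrt{P_n\{r\}P_n\{r'\}}\;P_n(e_re_{r'}1_\Omega)\Big)_{r,r'}.$$
Its off-diagonal part has expected squared Hilbert–Schmidt norm at most $1/n$. Its diagonal converges uniformly to the distinct numbers $c_r^2p_r/2$. By second-order perturbation of a simple eigenvalue, its $r$th eigenvalue is $c_r^2P_n\{r\}P_n(\Omega)+O_P(1/n)$ for fixed $r$.

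The delta method shows that the errors in the positive eigenvalues of $H_n$, multiplied by $\sqrt n$, have finite-dimensional limits
$$c_r\big(g_r/\sqrt8+\sqrt{p_r}\,\zeta\big).$$
Here the $g_r$ are independent standard normal variables and $\zeta$ is a single Gaussian variable. This sequence is a.s. unbounded, so $\sqrt n\,\Delta_n\to\infty$ in probability.

## References

Aalipur, B. (2026) Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584.

Bae, E. and Polonik, W. (2026) First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999.

Bhattacharjee, R., Dexter, G., Drineas, P., Musco, C. and Ray, A. (2021) Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022) Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, **182**, 1163–1181.

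Braun, M.L. (2006) Accurate error bounds for the eigenvalues of the kernel matrix. *J. Mach. Learn. Res.*, **7**, 2303–2328.

Cuzick, J., Giné, E. and Zinn, J. (1995) Laws of large numbers for quadratic forms, maxima of products and truncated sums of i.i.d. random variables. *Ann. Probab.*, **23**, 292–333.

Dauxois, J., Pousse, A. and Romain, Y. (1982) Asymptotic theory for the principal component analysis of a vector random function. *J. Multivariate Anal.*, **12**, 136–154.

Davies, E.B. (1989) *Heat Kernels and Spectral Theory.* Cambridge: Cambridge University Press.

De Castro, Y., Lacour, C. and Pham Ngoc, T.M. (2017) Adaptive estimation of nonparametric geometric graphs. arXiv:1708.02107.

de la Peña, V.H. and Montgomery-Smith, S.J. (1995) Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, **23**, 806–816.

Jirak, M. and Wahl, M. (2020) Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.*, **148**, 479–494.

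Junge, M. and Xu, Q. (2003) Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, **31**, 948–995.

Koltchinskii, V. and Giné, E. (2000) Random matrix approximation of spectra of integral operators. *Bernoulli*, **6**, 113–167.

Last, G. and Penrose, M.D. (2011) Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, **150**, 663–690.

Latała, R. (1998) On the almost sure boundedness of norms of some empirical operators. *Statist. Probab. Lett.*, **38**, 177–182.

Latała, R. (2005) Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, **133**, 1273–1282.

Latała, R. and Zinn, J. (2000) Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.*, **28**, 1908–1924.

Marcus, A.W., Spielman, D.A. and Srivastava, N. (2015) Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. Math.*, **182**, 327–350.

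Rosasco, L., Belkin, M. and De Vito, E. (2010) On learning with integral operators. *J. Mach. Learn. Res.*, **11**, 905–934.

Rudelson, M. (1999) Random vectors in the isotropic position. *J. Funct. Anal.*, **164**, 60–72.

Rudelson, M. and Vershynin, R. (2007) Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, **54**, Article 21.

Stankewitz, B. and Wahl, M. (2026) Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373.

Swartworth, W. and Woodruff, D.P. (2024) Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes.* New York: Springer-Verlag.
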